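# Total Variation Bounds for a Divergence based Test under Arbitrary Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Basu and Pardo (2015) found the limiting distribution of the $S$-divergence test statistic when a contiguous alternative is contaminated by a point mass with weight of order $n^{-1/2}$. For smooth continuous models on a compact parameter set, we replace this limit theorem by a finite sample bound. The statistic is within $Cn^{-1/2}$, in total variation, of an explicit functional of a Gaussian process. The bound is uniform over all alternatives, all contaminating distributions and all contamination proportions bounded away from one, and its rate is optimal. The population objective function need not have a unique optimizer or a nonsingular Hessian. We deduce finite sample bounds on the level and power influence functions, and an error bound for the earlier approximation. For the normal mean we find the exact contamination proportion beyond which no quadratic form in normal variables approximates the statistic. Composite hypotheses are also treated.

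## 1. Introduction

A test is useful only if its level and power can be trusted for the data at hand, and real data seldom follow the assumed model exactly. The likelihood ratio test is efficient at the model, but a few outliers can decide its outcome. Among its robust competitors, those built on the minimum density power divergence estimator (MDPDE) of Basu et al. (1998) are attractive because they need no nonparametric smoothing.

Let $X_1,\dots,X_n$ be a random sample, modelled by distributions $F_\theta$ with densities $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$. For the problem
$$H_0:\theta=\theta_0\qquad\text{against}\qquad H_1:\theta\ne\theta_0,$$
Basu et al. (2013) proposed to reject when the fitted density is far from $f_{\theta_0}$. Ghosh, Basu and Pardo (2015), hereafter GBP, generalized this proposal to the $S$-divergence test (SDT). Their main result, Theorem 3.1, gives its limiting distribution and power under
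$$G=(1-\epsilon)F_\theta+\epsilon Q,\tag{1}$$
when $Q$ is a fixed point mass and both $\epsilon$ and $\theta-\theta_0$ are of order $n^{-1/2}$. Analogous results were later obtained for composite hypotheses (Ghosh and Basu, 2016), Wald-type tests (Ghosh et al., 2016) and non-homogeneous data (Ghosh and Basu, 2018). They keep the same contamination scheme and give no rate of convergence.

More is known in the general theory of robustness. Rieder (1978) and Heritier and Ronchetti (1994) treated full shrinking neighborhoods. For fixed neighborhoods, Salibian-Barrera and Zamar (2004) proved uniform asymptotic normality of location estimators, up to a radius given by sufficient conditions. Berry–Esseen bounds for M-estimators were obtained by Bentkus et al. (1997), Hervé et al. (2012) and Shao and Zhang (2022). These normal approximations rest on a unique, nondegenerate target. We will see that contamination can destroy this property before the MDPDE breaks down.

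The present paper approximates the distribution of the SDT statistic under every distribution (1) with $\epsilon\le\bar\epsilon<1$, with total variation error $O(n^{-1/2})$ (Theorem 3.1). We compare the MDPDE with the maximizer of a Gaussian process. Such maximizers are familiar as limits (Kim and Pollard, 1990), and Imaizumi and Otsu (2020) used them as finite sample approximations. We know of no earlier total variation bound of order $n^{-1/2}$ that dispenses with both uniqueness and curvature.

Our conditions (C1)–(C5) are collected in the Appendix. They concern only the model, and never $Q$. They do ask for more smoothness than those of GBP, and they exclude discrete models.

Section 2 defines the statistic and its Gaussian counterpart. Section 3 contains the main theorem and its consequences. Section 4 treats the normal mean and shows that the rates are sharp. Tuning parameters are discussed in Section 5 and composite hypotheses in Section 6. Section 7 concludes.

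## 2. The Test Statistic and its Gaussian Counterpart

Throughout, $\Theta$ is compact and convex with nonempty interior, and $\beta>0$. Put
$$m(t,x)=\frac1\beta f_t^\beta(x)-\frac1{1+\beta}\int f_t^{1+\beta},\qquad H_G(t)=\int m(t,x)\,dG(x),\qquad H_n(t)=\frac1n\sum_{i=1}^n m(t,X_i).$$
The MDPDE $\hat\theta_n$ is any measurable maximizer of $H_n$ over $\Theta$. With $A=1+\lambda(1-\gamma)$ and $B=\gamma-\lambda(1-\gamma)$, the $S$-divergence is
$$S_{(\gamma,\lambda)}(g,f)=\frac1A\int f^{1+\gamma}-\frac{1+\gamma}{AB}\int f^Bg^A+\frac1B\int g^{1+\gamma},$$
defined by continuity when $AB=0$. We write $S(t)=S_{(\gamma,\lambda)}(f_t,f_{\theta_0})$. The SDT statistic is $\xi_n=2nS(\hat\theta_n)$.

Let $u_t=\nabla_t\log f_t$, $\psi_t=\nabla_t m(t,\cdot)$ and $J_\beta(t)=\int u_tu_t^Tf_t^{1+\beta}$, and set
$$IF=J_\beta(\theta_0)^{-1}\psi_{\theta_0},\qquad \Sigma_\beta=\mathrm{Var}_{F_{\theta_0}}(IF),\qquad A_\gamma=(1+\gamma)J_\gamma(\theta_0).$$
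The theorem of GBP concerns $\theta=\theta_0+\Delta/\sqrt n$, $\epsilon=\epsilon_0/\sqrt n$ and $Q$ degenerate at $y$. It states that
$$\xi_n\xrightarrow{\mathcal D}W^TA_\gamma W,\qquad W\sim N\big(\Delta+\epsilon_0IF(y),\Sigma_\beta\big),\tag{2}$$
and expands the tail probability of this limit in a series.

Now let $Z_G$ be the centered Gaussian process on $\Theta$ with covariance $\mathrm{Cov}_G(m(s,X),m(t,X))$. We define
$$\tilde\theta_n=\arg\max_{t\in\Theta}\{H_G(t)+n^{-1/2}Z_G(t)\},\qquad \tilde\xi_n=2nS(\tilde\theta_n).$$

We denote by $\mathcal N(\bar\epsilon)$ the set of distributions (1) with $\theta\in\Theta$, $\epsilon\le\bar\epsilon$ and $Q$ arbitrary. The total variation distance between laws is $d_{TV}$, and $\|\cdot\|$ is the norm of $C^2(\Theta)$. Positive constants $C,c$ may change from line to line. They never depend on $n$, $\theta$, $\epsilon$ or $Q$.

## 3. Robustness Properties of the Test in Finite Samples

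### 3.1. Level and Power under Arbitrary Contamination

Our main result is the following.

**Theorem 3.1.** *Assume (C1)–(C3) and let $\bar\epsilon<1$. For every $n\ge1$ and every $G\in\mathcal N(\bar\epsilon)$, the maximizer $\tilde\theta_n$ is almost surely unique, and*
$$d_{TV}(\xi_n,\tilde\xi_n)\le d_{TV}(\hat\theta_n,\tilde\theta_n)\le \frac C{\sqrt n}.$$
*The constant depends only on the model, $\Theta$, $\beta$ and $\bar\epsilon$.*

The proof uses two lemmas. The first says that the *law* of the maximizer is a Lipschitz function of the objective, although the maximizer itself may jump.

Related stability statements appear in differential privacy (Chaudhuri et al., 2011; Neel et al., 2020). We use the splitting and integration by parts method of Bally and Caramellino (2016), applied to two replicas of a Gibbs measure as in spin glass theory (Talagrand, 2011).

Fix $\tau>0$ and a probability measure $\pi$ on $\Theta$. For a continuous function $g$, let $\langle\cdot\rangle_g$ denote the average over independent points $t,t'$, each with law proportional to $e^{g/\tau}d\pi$.

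**Lemma 3.2.** *Let $X_1,\dots,X_n$ be independent, with possibly different laws in $\mathcal N(\bar\epsilon)$, and let $N_n=n^{-1/2}\sum_i m(\cdot,X_i)$. For continuous $g$, $\delta\in C^2(\Theta)$ and continuous $\phi=\phi(t)$ with $|\phi|\le1$,*
$$\big|E\langle\phi\rangle_{g+\delta+N_n}-E\langle\phi\rangle_{g+N_n}\big|\le C\|\delta\|+Ce^{-cn}.\tag{3}$$
*Outside an event of probability at most $Ce^{-cn}$, the function $g+N_n$ has a unique maximizer on the support of $\pi$. The constants do not depend on $g$, $\pi$ or $\tau$.*

*Proof.* **Step 1: nondegeneracy.** Consider the compact set
$$\mathcal K=\{(t,s,e):t,s\in\Theta,\ |e|=1,\ t-s=|t-s|e\}.$$
For $\omega=(t,s,e)\in\mathcal K$ put $\Lambda_\omega(x)=\int_0^1\partial_em(s+r(t-s),x)\,dr$, where $\partial_e$ acts on the parameter.

This function is not constant on the sample space $\mathcal X$. If $t\ne s$, constancy would make $f_t^\beta-f_s^\beta$ constant. One density would then dominate the other, so they would be equal. If $t=s$, constancy would give $e^Tu_t$ a constant sign. Having mean zero, it would vanish. Both conclusions contradict (C3).

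Since $\mathcal X$ is connected, $\nabla_x\Lambda_\omega$ is nonzero somewhere. By compactness there are disjoint closed balls $B_1,\dots,B_k\subset\mathcal X$ such that
$$\sum_{j=1}^k|\nabla_x\Lambda_\omega(y_j)|^2\ge c\qquad\text{for all }\omega\in\mathcal K,\ y_j\in B_j.\tag{4}$$

**Step 2: splitting.** Let $B_j$ have center $x_j$ and radius $r_j$, and let $q_j$ be the density proportional to $(r_j^2-|x-x_j|^2)_+^2$. It is $C^1$, and $\int|\nabla q_j|^2/q_j<\infty$.

Every law in $\mathcal N(\bar\epsilon)$ dominates the measure with density $c_1\sum_jq_j$, for some $c_1>0$. We can therefore attach independent labels to the observations so that label $j$ has probability $c_1$, and an observation with label $j$ has density $q_j$. With probability at least $1-Ce^{-cn}$, each label $1,\dots,k$ occurs at least $M=\lceil c_1n/2\rceil$ times.

On this event let $U=(U_1,\dots,U_{kM})$ consist of the first $M$ observations with each label. Condition on the labels and on the remaining observations, whose contribution can be absorbed into $g$. It suffices to prove the lemma, without the exponential terms, for $N=n^{-1/2}\sum_im(\cdot,U_i)$.

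Let $q$ be the product density of $U$. Put $L(t)=\nabla_UN(t)$, and let $\Gamma(t)$ be the $p\times p$ matrix with entries $\partial_aL(t)\cdot\partial_bL(t)$. By (4),
$$|L(t)-L(t')|^2\ge c|t-t'|^2,\qquad \Gamma(t)\succeq cI.\tag{5}$$
Since $kM\le n$, the first two $t$-derivatives of $L$ and the vectors $\nabla_U\Gamma_{ab}$ have Euclidean norm at most $C$.

**Step 3: integration by parts.** For a vector field $v=v(t,U)$ define
$$\mathcal Dv=-\mathrm{div}_Uv-v\cdot\nabla\log q.$$
The identity $\int\mathrm{div}_U(q\langle\phi v\rangle)\,dU=0$ gives, for every $g$,
$$\tau^{-1}E\big\langle\phi(t)\,v(t)\cdot(L(t)-L(t'))\big\rangle_{g+N}=E\langle\phi\,\mathcal Dv\rangle_{g+N}.\tag{6}$$

The quantity $\mathcal DL(t)$ is $n^{-1/2}$ times a sum of independent centered terms of the form $-\mathrm{div}_x(q_j\nabla_xm)/q_j$. These terms and their $t$-derivatives up to order $p+2$ have bounded second moments in a neighborhood of $\Theta$. Sobolev's inequality therefore gives
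$$E\|\mathcal DL\|\le C.\tag{7}$$
Take $\phi=1$ and $v=L$ in (6). By symmetry the left side equals $(2\tau)^{-1}E\langle|L(t)-L(t')|^2\rangle$. With (5) and (7), this yields
$$\tau^{-1}E\langle|t-t'|^2\rangle_{g+N}\le C\qquad\text{for every }g.\tag{8}$$

Next take $v(t)=\sum_ab_a(t)\partial_aL(t)$, where $b=\Gamma^{-1}\nabla\delta$. The function $s\mapsto\delta(s)-v(t)\cdot L(s)$ has zero gradient at $s=t$. Hence
$$\big|\delta(t)-\delta(t')-v(t)\cdot(L(t)-L(t'))\big|\le C\|\delta\|\,|t-t'|^2.\tag{9}$$
Also
$$\mathcal Dv=\sum_a\big(b_a\,\partial_a\mathcal DL-\nabla_Ub_a\cdot\partial_aL\big),$$
so (7) gives $E\sup_t|\mathcal Dv|\le C\|\delta\|$. Finally,
$$\frac d{d\sigma}E\langle\phi\rangle_{g+\sigma\delta+N}=\tau^{-1}E\big\langle\phi(t)(\delta(t)-\delta(t'))\big\rangle_{g+\sigma\delta+N}.$$
By (6), (8) and (9), this is at most $C\|\delta\|$ in absolute value. Integration over $0\le\sigma\le1$ proves (3).

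**Step 4: uniqueness.** Let $t_a^+$ and $t_a^-$ be the largest and smallest $a$th coordinates of maximizers of $g+N$ on the support of $\pi$. For $\sigma>0$, every maximizer of $g+N+\sigma t_a$ has $a$th coordinate at least $t_a^+$. Every maximizer of $g+N-\sigma t_a$ has $a$th coordinate at most $t_a^-$.

As $\tau\to0$, the Gibbs measures concentrate near the sets of maximizers. Step 3, with $\phi$ proportional to $t_a$, thus gives $E(t_a^+-t_a^-)\le C\sigma$. Letting $\sigma\to0$ completes the proof. ∎

The second lemma is a coupling. Related Wasserstein central limit theorems are given by Eldan et al. (2020), Fang et al. (2026) and Ruan (2026). We need an infinite dimensional bound with no logarithmic factor and no lower bound on the eigenvalues, so we give a direct proof. It combines Lindeberg's method, a self-bounding argument in the style of Bolthausen (1982), and the log-determinant argument of Lai and Wei (1982).

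**Lemma 3.3.** *For every distribution $G$, the process $Z_G$ has a $C^2$ version, and each moment of $\|Z_G\|$ is bounded uniformly in $G$. There is a coupling for which*
$$E\|\sqrt n(H_n-H_G)-Z_G\|\le C/\sqrt n.$$

*Proof.* **Step 1: reduction.** Multiply $m(\cdot,x)-H_G$ by a fixed smooth cutoff that equals one near $\Theta$, and regard the product as a periodic function on a large cube. By (C2), its Fourier coefficient at frequency $\ell$ is $O((1+|\ell|)^{-4p-2})$, uniformly in $x$ and $G$.

Order the trigonometric orthonormal basis of the $L^2$ Sobolev space of order $p+2$ by frequency. The $j$th coordinate of our function is then $O(j^{-3})$. The Sobolev norm dominates a multiple of $\|\cdot\|$. The Gaussian element of this space with the same covariance is the required version of $Z_G$.

After rescaling, it remains to prove the following statement. Let $Y\in\ell^2$ be centered with $|Y_j|\le j^{-3}$. Let $Y^{(n)}$ be a sum of $n$ independent copies of $Y$, and let $Z$ be centered Gaussian with the covariance $\Sigma$ of $Y$. Then
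$$d_W(Y^{(n)},\sqrt nZ)\le C,\tag{10}$$
where $d_W$ is the $L^1$ Wasserstein distance and $C$ is absolute.

By truncating coordinates we may assume that the dimension is finite, as the bound will not depend on it. For $h$ in the range of $\Sigma$, write $|h|_\Sigma=|\Sigma^{-1/2}h|$.

**Step 2: a decomposition of $Y$.** Fix $0<\eta\le1$. Let $r=r(Y)$ be the least $r\ge0$ with $Y^T(I+r\Sigma)^{-1}Y\le\eta^2$. This is a bounded random variable. The vector $h=r\Sigma(I+r\Sigma)^{-1}Y$ satisfies
$$|h|\le|Y|\le2,\qquad |Y-h|\le\eta,\qquad |h|_\Sigma^2\le r\eta^2.$$
Put $M(u)=E[\min(r,u)YY^T]$, so that $M(u)\preceq u\Sigma$. For almost every $u>0$,
$$\frac d{du}\log\det(I+M(u))=E\big[1_{\{r>u\}}Y^T(I+M(u))^{-1}Y\big]\ge\eta^2P(r>u).$$
Integrating and using Hadamard's inequality, we get
$$\eta^2Er\le\sum_j\log(1+j^{-6}Er)\le C(Er)^{1/6}.$$
It follows that $E|h|_\Sigma^2\le\eta^2Er\le C\eta^{-2/5}$.

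Let $h_k$ correspond to $\eta_k=2^{-k}$ for $k\ge1$, and let $h_0=0$. Put $v_k=h_k-h_{k-1}$ and $\kappa_k=\max(|h_k|_\Sigma,|h_{k-1}|_\Sigma)$. Then $h_k\to Y$ and
$$|v_k|\le4\eta_k,\qquad |v_k|_\Sigma\le2\kappa_k,\qquad E\kappa_k^2\le C\eta_k^{-2/5}.\tag{11}$$

**Step 3: Lindeberg's method.** Work in the range of $\Sigma$, and write $P_s\varphi(x)=E\varphi(x+\sqrt sZ)$. Differentiating the Gaussian density gives, for $j\le3$,
$$|\partial_{a_1}\cdots\partial_{a_j}P_s\varphi|\le Cs^{-j/2}\sup|\varphi|\prod_l|a_l|_\Sigma.\tag{12}$$
If $\varphi$ is 1-Lipschitz, applying this to $\partial_v\varphi$ gives
$$|\partial_v\partial_{a_1}\cdots\partial_{a_j}P_s\varphi|\le Cs^{-j/2}|v|\prod_l|a_l|_\Sigma.\tag{13}$$

Let $K=\max_{i\le n}d_W(Y^{(i)},\sqrt iZ)$, which is finite. Fix a 1-Lipschitz $\varphi$, and put $\varphi_i(x)=E\varphi(x+Y^{(n-1-i)})$ and $g_i=P_i\varphi_i$. Then
$$E\varphi(Y^{(n)})-E\varphi(\sqrt nZ)=\sum_{i=0}^{n-1}\{Eg_i(Y)-Eg_i(Z)\}.$$
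The term $i=0$ is at most 4 in absolute value. For $i\ge1$, let $R_i$ be $g_i$ minus its quadratic Taylor polynomial at zero. Since $Y$ and $Z$ have the same first two moments, the $i$th term equals $ER_i(Y)-ER_i(Z)$.

We first bound the Gaussian terms. With $u(s)=P_s\varphi_i(0)$, we have $ER_i(Z)=u(i+1)-u(i)-u'(i)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma$, and let $a_j$ be orthogonal eigenvectors of length $\sqrt{\lambda_j}$. The minimax principle gives $\lambda_j\le\sum_{l\ge j}l^{-6}\le Cj^{-5}$. Use the heat equation, and then (13) with the shorter vector in the role of $v$:
$$|u''(s)|=\frac14\Big|\sum_{j,l}\partial_{a_j}^2\partial_{a_l}^2P_s\varphi_i(0)\Big|\le Cs^{-3/2}\sum_jj\sqrt{\lambda_j}\le Cs^{-3/2}.$$
Thus $\sum_{i\ge1}|ER_i(Z)|\le C$.

For the other terms, write
$$R_i(Y)=\sum_{k\ge1}\int_0^1\partial_{v_k}R_i(h_{k-1}+\sigma v_k)\,d\sigma,$$
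and note that $\partial_vR_i(h)=\partial_vg_i(h)-\partial_vg_i(0)-\partial_h\partial_vg_i(0)$. Dropping the index $k$, the absolute value of the integrand is at most
$$C\min\Big\{\frac{\eta\kappa}{\sqrt i},\ \ \frac{\eta\kappa^2}{i},\ \ \frac{\eta\kappa^2}{n-1}+\frac{K\kappa^3}{i^{3/2}}\Big\}.$$
The first two bounds follow from (13). For the third, write
$$g_i=P_{n-1}\varphi+P_i(\varphi_i-P_{n-1-i}\varphi).$$
The function in parentheses is bounded by $K$, so (13) applies to the first summand and (12) to the second.

Put $D=2+K/\eta$. Use the first bound for $i\le\kappa^2$, the second for $\kappa^2<i\le D^2\kappa^2$, and the third for larger $i$. The three sums are at most $C\eta\kappa^2$, $C\eta\kappa^2\log D$ and $C(\eta\kappa^2+K\kappa^2/D)$ respectively. Since $K/D\le\eta$, (11) gives
$$d_W(Y^{(n)},\sqrt nZ)\le C+C\sum_k\eta_k^{3/5}\log(2+K/\eta_k)\le C\log(2+K).$$
The same bound holds for smaller sample sizes. Hence $K\le C\log(2+K)$, which proves (10). ∎

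*Proof of Theorem 3.1.* By Lemma 3.3, $N_n-EN_n$ converges in law to $Z_G$ under sampling from $G$. For fixed $\tau$, a Gibbs average is a bounded continuous functional of the objective. Absorbing $EN_n$ into $g$ and passing to the limit, we obtain (3) with $Z_G$ in place of $N_n$ and with no exponential term. Step 4 of Lemma 3.2 then shows that $\tilde\theta_n$ is almost surely unique.

Both versions of (3) remain true, with $C$ doubled, if the random process is multiplied by a number in $[1/2,1]$. This follows by rescaling $g$, $\delta$ and $\tau$.

We may assume $n\ge2$. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and put $a_j=\sqrt{n_j/n}\ge1/2$. Then
$$\sqrt nH_n=\sqrt nH_G+a_1\mathbb G_1+a_2\mathbb G_2,$$
where $\mathbb G_j$ is the centered, normalized empirical process of the $j$th part. Couple $\mathbb G_j$ with a copy $Z_j$ of $Z_G$ as in Lemma 3.3, the two pairs being independent.

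Condition on $(\mathbb G_1,Z_1)$ and apply (3) to the random process $a_2\mathbb G_2$. This replaces $\mathbb G_1$ by $Z_1$ at expected cost $C/\sqrt n$. Next condition on $(\mathbb G_2,Z_2)$ and apply the Gaussian version of (3) to $a_1Z_1$. This replaces $\mathbb G_2$ by $Z_2$ at the same cost. Since $a_1Z_1+a_2Z_2$ has the law of $Z_G$,
$$\big|E\langle\phi\rangle_{\sqrt nH_n}-E\langle\phi\rangle_{\sqrt nH_G+Z_G}\big|\le C/\sqrt n.$$

Take $\pi$ uniform on $\Theta$ and let $\tau\to0$. The uniqueness statements give $|E\phi(\hat\theta_n)-E\phi(\tilde\theta_n)|\le C/\sqrt n$ for every continuous $\phi$ with $|\phi|\le1$. By the Riesz representation theorem, this bounds $d_{TV}(\hat\theta_n,\tilde\theta_n)$. Applying the map $2nS$ cannot increase the distance. ∎

The theorem immediately gives a calibration for a whole neighborhood of the null.

**Corollary 3.4.** *Under the conditions of Theorem 3.1, the rejection probability $P_G(\xi_n>x)$ differs from $P(\tilde\xi_n>x)$ by at most $C/\sqrt n$, for all $x$ and all $G\in\mathcal N(\bar\epsilon)$.*

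*Let $x_{n,\alpha}$ be the supremum of the $(1-\alpha)$-quantile of $\tilde\xi_n$ over the distributions (1) with $\theta=\theta_0$ and $\epsilon\le\bar\epsilon$. The SDT with this critical value has maximal level at most $\alpha+C/\sqrt n$ over those distributions. Every smaller critical value gives maximal level at least $\alpha-C/\sqrt n$.*

### 3.2. Level and Power Influence Functions

GBP bound the level and power influence functions by differentiating the limiting power in $\epsilon_0$ at zero. Lemma 3.2 gives such a bound for the exact power, even at a distribution that is already heavily contaminated.

**Theorem 3.5.** *Under the conditions of Theorem 3.1, for all $n$, $x$ and $G,G'\in\mathcal N(\bar\epsilon)$,*
$$|P_G(\xi_n>x)-P_{G'}(\xi_n>x)|\le C\sqrt n\,d_{TV}(G,G').$$
*In particular, if $\epsilon=\epsilon_0/\sqrt n\le\bar\epsilon$, the derivative of the exact level or power with respect to $\epsilon_0$ is bounded uniformly in $n$, $\theta$, $\epsilon_0$ and $Q$.*

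*Proof.* We may assume $n\ge2$. Change the laws of the observations from $G$ to $G'$ one at a time. Moving the value of one observation changes $nH_n/\sqrt{n-1}$ by a function of norm at most $C/\sqrt n$.

Apply Lemma 3.2 to the other $n-1$ observations and let $\tau\to0$. It shows that the conditional rejection probability, as a function of the chosen observation, has oscillation at most $C/\sqrt n$. Each of the $n$ changes therefore costs at most $Cn^{-1/2}d_{TV}(G,G')$. ∎

### 3.3. Reduction to a Quadratic Form

We now relate Theorem 3.1 to (2). Fix a compact set $\Theta_1$ in the interior of $\Theta$ that contains a neighborhood of $\theta_0$.

Call $\bar\epsilon<1$ *regular* if there is $c>0$ with the following property. For every distribution (1) with $\theta\in\Theta_1$ and $\epsilon\le\bar\epsilon$, there is a point $T=T(G)$, at distance at least $c$ from the boundary of $\Theta$, such that
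$$H_G(T)-H_G(t)\ge c|t-T|^2,\qquad t\in\Theta.\tag{14}$$
In that case put $J_G=-\nabla^2H_G(T)$, $V_G=\mathrm{Var}_G(\psi_T)$ and $\Sigma_G=J_G^{-1}V_GJ_G^{-1}$.

**Theorem 3.6.** *Assume (C1)–(C4), and let $G$ be given by (1) with $\theta\in\Theta_1$.*

*(i) Every sufficiently small $\bar\epsilon$ is regular. If $\bar\epsilon$ is regular and $\epsilon\le\bar\epsilon$, then*
$$d_{TV}\big(\sqrt n(\hat\theta_n-T),\,N(0,\Sigma_G)\big)\le C/\sqrt n.$$

*(ii) Let $W$ be normal with mean $\sqrt n\,(\theta-\theta_0+\epsilon\int IF\,dQ)$ and covariance $\Sigma_\beta$. For all $n$, $\epsilon$ and $Q$,*
$$d_{TV}(\xi_n,\,W^TA_\gamma W)\le C\big\{n^{-1/2}+\sqrt n\,(\epsilon+|\theta-\theta_0|)^2\big\}.$$

*Proof.* We may assume that $n$ is large. We begin with a change of variables estimate.

Let $\zeta\sim N(0,V)$, and suppose that the matrices $V$ and $J$ and their inverses are bounded. Let $\Xi$ be a $C^1$ map on the ball $|w|\le n^{1/10}$ such that
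$$\Xi(0)=0,\qquad |D\Xi(w)-J|\le R(1+|w|)/\sqrt n,\qquad R\le n^{1/10}.$$
Then every Borel subset $\mathcal B$ of the ball satisfies
$$P(\zeta\in\Xi(\mathcal B))\le P(J^{-1}\zeta\in\mathcal B)+CR/\sqrt n.\tag{15}$$
Indeed, let $\varphi_V$ be the density of $\zeta$. By the area formula the left side is at most $\int_{\mathcal B}\varphi_V(\Xi)|\det D\Xi|$, and the integrand is at most
$$\varphi_V(Jw)\,|\det J|\,\{1+CR(1+|w|)^3/\sqrt n\}.$$

(i) The difference $H_{F_\theta}(\theta)-H_{F_\theta}(t)$ is a positive multiple of the density power divergence, so it is positive for $t\ne\theta$. Also $\nabla^2H_{F_\theta}(\theta)=-J_\beta(\theta)$. By compactness there is $r>0$ such that $H_{F_\theta}$ is uniformly strongly concave on the ball $B(\theta,2r)\subset\Theta$, and lies below its value at $\theta$ by a fixed amount outside $B(\theta,r)$. Since $\|H_G-H_{F_\theta}\|\le C\epsilon$, both properties persist for small $\epsilon$. They imply regularity.

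Now let $\bar\epsilon$ be regular. By (14), $J_G\succeq cI$. Also $V_G\succeq(1-\bar\epsilon)\mathrm{Var}_{F_\theta}(\psi_T)\succeq cI$, by Step 1 of Lemma 3.2 and compactness. Put
$$\zeta=\nabla Z_G(T),\qquad a(t)=V_G^{-1}\mathrm{Cov}_G(\psi_T(X),m(t,X)),\qquad Z^\circ=Z_G-a^T\zeta.$$
Then $\zeta\sim N(0,V_G)$ is independent of $Z^\circ$, $Da(T)=I$ and $\nabla Z^\circ(T)=0$.

By (14), the vector $\tilde w=\sqrt n(\tilde\theta_n-T)$ satisfies $|\tilde w|\le C\|Z_G\|$. When $|\tilde w|\le n^{1/10}$, the first order condition reads $\zeta=\Xi(\tilde w)$, where
$$\Xi(w)=-\{Da(t)^T\}^{-1}\{\sqrt n\nabla H_G(t)+\nabla Z^\circ(t)\},\qquad t=T+w/\sqrt n.$$
This map satisfies the derivative bound above with $J=J_G$ and $R=C(1+\|Z^\circ\|)$. By Markov's inequality for fifth moments, $\max(|\tilde w|,R)$ exceeds $n^{1/10}$ with probability at most $C/\sqrt n$.

Applying (15) conditionally on $Z^\circ$ gives $P(\tilde w\in\mathcal B)\le P(J_G^{-1}\zeta\in\mathcal B)+C/\sqrt n$ for all Borel sets $\mathcal B$. Together with Theorem 3.1, this proves (i).

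(ii) Put $\varrho=\epsilon+|\theta-\theta_0|$. We may assume that $\varrho$ is small, since otherwise the bound is trivial. By (14),
$$c|T-\theta|^2\le H_G(T)-H_G(\theta)\le\epsilon\{H_Q(T)-H_Q(\theta)\}\le C\epsilon|T-\theta|.$$
Moreover $d_{TV}(G,F_{\theta_0})\le C\varrho$ by (C3). These bounds and an expansion of $\nabla H_G(T)=0$ around $\theta$ give
$$T=\theta+\epsilon\int IF\,dQ+O(\varrho^2),\qquad \Sigma_G=\Sigma_\beta+O(\varrho).$$

By (C4) and Taylor's formula, $2S(t)=(t-\theta_0)^T\mathsf A(t)(t-\theta_0)$ near $\theta_0$, where $\mathsf A$ is symmetric, $C^2$ and equal to $A_\gamma$ at $\theta_0$. The map $\Psi(t)=A_\gamma^{-1/2}\mathsf A(t)^{1/2}(t-\theta_0)$ is a local $C^2$ diffeomorphism with $D\Psi(\theta_0)=I$ and $2S=\Psi^TA_\gamma\Psi$.

Apply (15) with $V=\Sigma_G$ and $\Xi(w)=\sqrt n\{\Psi^{-1}(\Psi(T)+w/\sqrt n)-T\}$. By (i), $\sqrt n\Psi(\hat\theta_n)$ is then within $C/\sqrt n$ in total variation of
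$$N\big(\sqrt n\Psi(T),\ D\Psi(T)\Sigma_GD\Psi(T)^T\big).$$
The mean and covariance of this law differ from those of $W$ by $O(\sqrt n\varrho^2)$ and $O(\varrho)$. Since $\varrho\le n^{-1/2}+\sqrt n\varrho^2$, the result follows. ∎

**Remark 3.1.** In the setting of GBP, part (ii) gives (2), and hence their power formula, with error $O(n^{-1/2})$ uniformly in the contamination. It also shows that the approximation remains valid whenever $\epsilon+|\theta-\theta_0|=o(n^{-1/4})$.

## 4. An Illustration: The Normal Mean in Any Dimension

Let $F_\theta=N_p(\theta,I)$ and $\theta_0=0$. Suppose that $\Theta$ contains all points within distance $3(1+1/\beta)^{1/2}$ of $\Theta_1$. Here $S(t)$ is a positive multiple of
$$\frac{1-\exp\{-AB|t|^2/(2(1+\gamma))\}}{AB},$$
so it increases strictly with $|t|$. Define
$$X_\beta=2\sqrt{1+\beta+\beta^2}-1-2\beta,\qquad w_\beta=\sqrt{\frac{X_\beta}{3\beta+X_\beta}}\,\exp\Big\{\frac{\beta(3-X_\beta)}{2(1+\beta)}\Big\},$$
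$$\epsilon^*=\frac{w_\beta}{w_\beta+(1+\beta)^{p/2}}.$$

The next theorem shows exactly when the Gaussian process in Theorem 3.1 is needed. The extremal configuration is the onset of bimodality in a mixture of two normal densities, which was studied by Robertson and Fryer (1969).

**Theorem 4.1.** *(i) Every $\bar\epsilon<\epsilon^*$ is regular.*

*(ii) If $\bar\epsilon>\epsilon^*$, there is a point mass contamination of the null, with $\epsilon\le\bar\epsilon$, under which $\xi_n/(2n)$ converges in law to a distribution with two atoms of mass $1/2$. No sequence of quadratic polynomials in a $p$-variate normal vector then approximates $\xi_n$ in Kolmogorov distance.*

*Proof.* Put $\rho=1/(1+\beta)$, $k(r)=e^{-r^2/2}$ and $g(r)=rk(r)$. In the variable $s=\sqrt\beta(t-\theta)$, the function $H_G$ is an increasing affine transform of
$$h(s)=k(\sqrt\rho|s|)+\int k(|y-s|)\,d\nu(y).$$
Here $\nu$ is an arbitrary measure of mass $w=(1+\beta)^{p/2}\epsilon/(1-\epsilon)$. Note that $\epsilon<\epsilon^*$ if and only if $w<w_\beta$.

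We first identify $w_\beta$. For $0<x\le1$, define $z=z(x)\ge1$ by $z-1/z=\sqrt\rho(1/x-x)$, and put $w_0(x)=\sqrt\rho\,g(x)/g(z)$. Then $w_0(0+)=\infty$, $w_0(1)=\sqrt\rho$ and
$$(\log w_0)'=\Big(\frac1x-x\Big)\Big(1-\rho\,\frac{1+x^{-2}}{1+z^{-2}}\Big).$$
This derivative is positive just below $1$. The minimum is therefore less than $\sqrt\rho$, and is attained where
$$1+z^{-2}=\rho(1+x^{-2}).\tag{16}$$
Subtracting (16) from the square of the equation defining $z$ gives $z^2-3=\rho(x^2-3)$. Substitution in (16) gives $x^4+2(1+2\beta)x^2-3=0$. Hence $x^2=X_\beta$ and $\min w_0=w_\beta<\sqrt\rho$.

(i) Let $w<w_\beta$, and let $\mathcal B$ be the open ball $\sqrt\rho|s|<1$. On its boundary, the radial derivative of $h$ is at most $(w-\sqrt\rho)e^{-1/2}<0$.

Suppose next that $b=\sqrt\rho|s|>1$. Choose $a<1$ with $g(a)=g(b)$, and put $I_0=\int_a^bg$. Since $[a,b]$ is a superlevel set of $g$, the integral of $g$ over any interval of length $(b-a)/\sqrt\rho$ in $[0,\infty)$ is at most $I_0/\sqrt\rho$. Consequently
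$$h(as/b)-h(s)\ge I_0(1-w/\sqrt\rho)>0.$$
All global maximizers thus lie in $\mathcal B$.

We claim that every critical point $s\in\mathcal B$ has a negative definite Hessian. Suppose instead that $\partial_e^2h(s)\ge0$ for a unit vector $e$. This forces $\mu=\int k(|y-s|)\,d\nu>0$.

Let $x,x'<1$ be the lengths of the components of $\sqrt\rho\,s$ along $e$ and orthogonal to $e$. Let $z,z'$ be the root mean square lengths of the corresponding components of $y-s$ under the probability measure $k(|y-s|)\,d\nu/\mu$. Jensen's inequality gives $\mu\le wk(z)k(z')$. The conditions on the gradient and the Hessian then imply
$$\sqrt\rho\,g(x)k(x')\le wg(z)k(z'),\qquad \sqrt\rho\,k(x)g(x')\le wk(z)g(z'),$$
$$\rho(1-x^2)k(x)k(x')\le\mu(z^2-1).$$
The last inequality gives $z>1>x$. The second then gives $g(x')\le g(z')$, so that $z'\ge x'$. Therefore
$$\sqrt\rho\,g(x)\le wg(z),\qquad \rho(1-x^2)k(x)\le w(z^2-1)k(z).\tag{17}$$

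Choose $x_0\in(0,1)$ with $z(x_0)=z$. Both parts of (17) become equalities when $(x,w)$ is replaced by $(x_0,w_0(x_0))$. The first left side increases with $x$ and the second decreases. Hence $w\ge w_0(x_0)\ge w_\beta$, a contradiction. This proves the claim.

The field $-\nabla h$ points outward on the boundary of $\mathcal B$, so it has degree one. Each of its zeros in $\mathcal B$ has index $+1$, so there is exactly one. Thus $h$ has a unique, nondegenerate global maximizer.

Finally, the measures with mass at most a fixed $\bar w<w_\beta$ form a vaguely compact set. Vague convergence within this set implies locally uniform convergence of $h$ and its first two derivatives. If (14) failed to hold uniformly, a limit $h$ would have two maximizers or a degenerate one. This proves (i).

(ii) Let $\nu$ put mass $w$ at distance $y$ from the origin. All critical points lie on the segment joining the two points. Along this segment,
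$$h'(s)=g(y-s)\{w-\Upsilon_y(s)\},\qquad \Upsilon_y(s)=\frac{\sqrt\rho\,g(\sqrt\rho s)}{g(y-s)},\qquad 0<s<y.$$
The function $\Upsilon_y$ tends to $0$ and $\infty$ at the two ends. Its logarithmic derivative is
$$\frac1s-\rho s+\frac1{y-s}-(y-s),$$
which is strictly convex in $s$ and strictly decreasing in $y$.

Take $x=\sqrt{X_\beta}$, $s_*=x/\sqrt\rho$ and $y_*=s_*+z(x)$. By the definition of $z(x)$ and (16), the logarithmic derivative has a double zero at $s_*$ when $y=y_*$. Also $\Upsilon_{y_*}(s_*)=w_\beta$. For $y$ slightly larger than $y_*$, the function $\Upsilon_y$ therefore decreases on exactly one interval $(s_1,s_2)$. This interval shrinks to $s_*$ as $y\downarrow y_*$.

For $\Upsilon_y(s_2)<w<\Upsilon_y(s_1)$, the function $h$ has exactly two local maxima on the segment. The left one is higher at the lower end of this range of $w$, and the right one is higher at the upper end. Some intermediate $w$, arbitrarily close to $w_\beta$, makes them equal. Then $H_G$ has exactly two maximizers $t_1,t_2$, and $S(t_1)\ne S(t_2)$. Both lie in $\Theta$, because $y_*<3/\sqrt\rho$.

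Every limit point of $\tilde\theta_n$ lies in $\{t_1,t_2\}$, and $Z_G(\tilde\theta_n)\ge\max_jZ_G(t_j)$. The difference $Z_G(t_1)-Z_G(t_2)$ is a nondegenerate centered normal variable. Hence $\tilde\theta_n$ converges to each $t_j$ with probability $1/2$, and Theorem 3.1 gives the stated limit.

If quadratic polynomials in a standard normal vector converge in law, their coefficients stay bounded. The limit is then the law of a polynomial, which has connected support. It cannot consist of two atoms. ∎

**Remark 4.1 (The rate $n^{-1/2}$ is optimal).** Take $p=1$, a positive $\theta\in\Theta_1$ and a small fixed $\epsilon>0$. Choose a two-point $Q$ with $\int\psi_\theta\,dQ=0$ and $\int\psi_\theta^3\,dQ\ne0$, so that $T=\theta$.

By Chebyshev's inequality, with probability $1-O(1/n)$ each of $\hat\theta_n$ and $\tilde\theta_n$ lies in a positive interval around $\theta$ on which its objective is strictly concave. Thus
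$$P(\tilde\xi_n\le2nS(\theta))=\tfrac12+O(1/n),\qquad P(\xi_n\le2nS(\theta))=P\Big(\sum_i\psi_\theta(X_i)\le0\Big)+O(1/n).$$
By the Edgeworth expansion for nonlattice sums (Feller, 1971, Section XVI.4), the last probability is $\frac12+\kappa_3/(6\sqrt{2\pi n})+o(n^{-1/2})$. Here $\kappa_3\ne0$ is the skewness of $\psi_\theta(X)$. The rate in Theorem 3.1 therefore cannot be improved, even in Kolmogorov distance.

**Remark 4.2 (The range $o(n^{-1/4})$ is optimal).** Take $p=1$, $\theta=0$ and $\epsilon=bn^{-1/4}$ with $b>0$. Let $Q$ be degenerate at $y=\beta^{-1/2}$, where $IF'(y)=0$. The equation for $T$ is
$$(1-\epsilon)\,T\,e^{-\beta T^2/(2(1+\beta))}=\epsilon\,IF(y-T),$$
so $T=(\epsilon+\epsilon^2)IF(y)+O(\epsilon^3)$. Since $\Psi(t)=t+O(t^3)$, Theorem 3.6(i) gives
$$\sqrt{\xi_n/A_\gamma}-\sqrt n\,\epsilon\,IF(y)\xrightarrow{\mathcal D}N\big(b^2IF(y),\Sigma_\beta\big).$$
The quadratic form in Theorem 3.6(ii) would give mean zero.

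## 5. On the Role of the Tuning Parameters

Neither the constant in Theorem 3.1 nor the threshold $\epsilon^*$ depends on $\gamma$ or $\lambda$. For the normal mean, all choices of $(\gamma,\lambda)$ give the same test when calibrated as in Corollary 3.4, because $S$ increases with $|t|$. The important choice is that of $\beta$, whose effect is shown in Table 1.

**Table 1.** The threshold $\epsilon^*$ for the normal mean.

| $\beta$ | 0.1 | 0.3 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|---|
| $p=1$ | 0.476 | 0.434 | 0.399 | 0.368 | 0.328 |
| $p=5$ | 0.429 | 0.312 | 0.228 | 0.168 | 0.109 |

GBP recommend $0.3\le\beta\le0.5$. In this range the recentered normal approximation of Theorem 3.6(i) tolerates heavy contamination when $p=1$, but its reach decreases quickly with $p$.

In the notation of Section 4, the maximizers of $h$ stay bounded as long as $w<1$, since $h(0)\ge1$ and $h(s)\le k(\sqrt\rho|s|)+w$. As $w_\beta<1$, normality is lost strictly before breakdown.

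## 6. Extension to Composite Hypotheses

Theorem 3.1 applies to any statistic that is a function of $\hat\theta_n$. In particular it covers the Wald-type tests of composite hypotheses studied by Ghosh et al. (2016).

The SDT of Ghosh and Basu (2016) for $H_0:\theta\in\Theta_0$ uses $2nS_{(\gamma,\lambda)}(f_{\hat\theta_n},f_{\hat\theta_n^0})$, where $\hat\theta_n^0$ maximizes $H_n$ over $\Theta_0$. This calls for the joint law of two maximizers. Let $\tilde\theta_n^0$ maximize $H_G+n^{-1/2}Z_G$ over $\Theta_0$.

**Theorem 6.1.** *Assume (C1)–(C3) and (C5). Let $\bar\epsilon<1$, and let $\Theta_0\subset\Theta$ be closed and nonempty. For all $n$ and all $G\in\mathcal N(\bar\epsilon)$,*
$$d_{TV}\big((\hat\theta_n,\hat\theta_n^0),\,(\tilde\theta_n,\tilde\theta_n^0)\big)\le C/\sqrt n.$$

*Proof.* In addition to $t,t'$, draw $s,s'$ independently from the Gibbs measure with the same objective and a reference measure whose support is $\Theta_0$. It suffices to prove (3) for continuous $\phi=\phi(t,s)$. The proof of Theorem 3.1 then applies unchanged.

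For $\omega=(t,s,e)\in\mathcal K$, define a linear map from $C^2(\Theta)$ to $\mathbb R^{2p}$ by
$$\Pi_\omega\delta=\Big(\nabla\delta(t),\ \int_0^1\nabla^2\delta(s+r(t-s))\,e\,dr\Big).$$
If $\Pi_\omega\delta=0$, then $\nabla\delta$ vanishes at both $t$ and $s$. By (C5), the function $x\mapsto b^T\Pi_\omega m(\cdot,x)$ is nonconstant for every $\omega$ and every unit vector $b$.

Regard $\Pi_\omega L$ as a matrix with $2p$ rows. By compactness in $(\omega,b)$, the balls in Step 1 of Lemma 3.2 can be chosen so that also $\Gamma_\omega=(\Pi_\omega L)(\Pi_\omega L)^T\succeq cI$. Put
$$v(t,s)=(\Pi_\omega L)^T\Gamma_\omega^{-1}\Pi_\omega\delta,$$
using a fixed $e$ when $t=s$. As before, $|v|\le C\|\delta\|$, and (7) gives $E\sup|\mathcal Dv|\le C\|\delta\|$.

The function $\delta-v(t,s)\cdot L$ has zero gradient at $t$ and at $s$. Therefore $\delta(t)-\delta(t')+\delta(s)-\delta(s')$ differs from
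$$v(t,s)\cdot\{L(t)-L(t')+L(s)-L(s')\}$$
by at most $C\|\delta\|(|t-t'|^2+|s-s'|^2)$. For the product Gibbs measure, (6) holds with this last expression in place of $v(t)\cdot(L(t)-L(t'))$. The bound (8) holds for each factor separately. Hence the derivative of $E\langle\phi\rangle_{g+\sigma\delta+N}$ in $\sigma$ is again at most $C\|\delta\|$ in absolute value, and (3) follows. ∎

## 7. Concluding Remarks

A single Gaussian process describes the level and power of the SDT, to the optimal order, under local and fixed alternatives and under vanishing and fixed contamination. The quadratic form of GBP is its local version, valid for perturbations of size $o(n^{-1/4})$. For the normal mean, a recentered normal approximation holds for every contamination radius below $\epsilon^*$ and fails for every radius above it.

Our constants are not explicit and depend on the dimension. We have not covered $\beta=0$, where the objective is typically unbounded in the data. Discrete models would need a weaker metric than total variation, and regression with fixed covariates would need a version of Lemma 3.3 for non-identically distributed summands.

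## Appendix A. Conditions on the Model

The densities $f_t$ are Lebesgue densities on $\mathbb R^d$, defined for $t$ in an open set $\Omega\supset\Theta$.

**(C1)** There is an open connected set $\mathcal X$ such that every $f_t$ is positive on $\mathcal X$ and zero elsewhere. The map $(t,x)\mapsto f_t(x)$ is $C^{4p+2}$ on $\Omega\times\mathcal X$.

**(C2)** The $t$-derivatives of $f_t^\beta(x)$ of orders $0,\dots,4p+2$ are bounded uniformly in $x$, for $t$ in compact subsets of $\Omega$. The function $\int f_t^{1+\beta}$ is $C^3$, with derivatives obtained under the integral sign.

**(C3)** Distinct parameters give distinct densities, and $J_\beta(t)$ is finite and positive definite. The integral $\int|u_t|f_t$ is locally bounded, and $\int u_tf_t=0$.

**(C4)** The function $S$ is $C^4$ near $\theta_0$, with positive definite Hessian $A_\gamma$ at $\theta_0$.

**(C5)** For $s\ne t$ in $\Theta$, no nontrivial linear combination of the $2p$ components of $\psi_t$ and $\psi_s$ is constant on $\mathcal X$. The same holds for $\psi_t$ and $\partial_e\psi_t$, for every $t\in\Theta$ and every unit vector $e$.

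The main theorem uses only (C1)–(C3). These hold, for every $\beta>0$, in the normal, logistic and Student location-scale models and in the exponential model.

Condition (C5) holds for the normal mean, where $\psi_t$ is proportional to $(x-t)e^{-\beta|x-t|^2/2}$. A constant combination must be zero, since it vanishes at infinity. Comparing exponents and polynomial degrees then shows that all its coefficients are zero.
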